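# When Do Interval-Valued Probabilistic Logic Programs Specify Set-valued Transitions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic logic program with point-valued facts specifies a Markov Decision Process with Set-valued Transitions (MDPST). We ask which programs keep this property when some facts receive probability intervals. We characterize the consistent, function-free programs whose convex transition credal sets define an MDPST for every choice of the numbers attached to their ground facts. The characterization is a sign test on one fact and two states at a time. It also shows that a transition credal set that is 2-monotone for every choice of numbers is infinitely monotone for every choice. For stratified non-disjunctive programs, the test says that each interval-valued fact may switch between only one pair of next states. For such programs and almost all interval endpoints, any MDPST obtained has reachable sets of size at most two. Finally, with bounded predicate arity the test lies in the polynomial hierarchy.

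**Keywords:** MDPIP; MDPST; probabilistic logic programming; credal semantics; belief functions; 2-monotonicity; strong independence.

## 1. Introduction

A planning model can be imprecise because a probability is unknown, or because an effect has no probability at all. Markov Decision Processes with Imprecise Probabilities (MDPIPs) accommodate both situations (Satia and Lave, 1973; White and Eldeib, 1994). The subclass with Set-valued Transitions (MDPSTs) is tailored to the second one. Its transitions are belief functions, so its Bellman equation needs no optimization over distributions (Trevizan et al., 2007). The language MDP-ProbLog, as extended by Bueno et al. (2017), has a construct for each situation: interval-valued facts and multiple stable models. Building on Cozman and Mauá (2017), Bueno et al. show that programs without intervals specify MDPSTs. They handle intervals by adding a second minimization to the Bellman equation.

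Independent intervals are known to sit badly with belief functions. Strong independence differs from random set independence (Couso et al., 1999), and the two have been compared for propagation through functions (Fetz and Oberguggenberger, 2004) and credal chains (Sangalli et al., 2025). Closest to our subject, a strong product of belief functions is in general not a belief function (Vejnarová, 2012), and independent products generally lose 2-monotonicity (Destercke, 2013). These last results concern the joint model. A program passes the joint model through a multi-valued mapping, which can restore the lost property. To our knowledge, the mappings that do so have not been characterized.

In this paper we determine the rules for which the second minimization can always be absorbed into an MDPST. Here "always" means for every assignment of intervals to a designated set of ground facts and of probabilities to the others. We show that every obstruction is already visible with one interval and two states. As a consequence, 2-monotonicity and infinite monotonicity, which differ for particular numbers, coincide as properties of the rules. The proof applies to an arbitrary mapping from independent binary variables to nonempty subsets of a finite set.

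Section 2 fixes terminology. Section 3 states the characterization, and Section 4 proves it. Section 5 deals with stratified programs and with the complexity of the test, and Section 6 summarizes the results.

## 2. Background

We recall the two decision models and the transitions defined by a program.

### 2.1 MDPIPs and MDPSTs

An **MDPIP** attaches to each state and action a credal set of distributions over the finite state space $\mathcal S$. We take credal sets to be closed and convex, which does not affect lower or upper expectations. Two such sets are equal when they give every function the same upper expectation.

A *mass function* $m$ is a distribution over nonempty *reachable sets* $k\subseteq\mathcal S$. It defines the credal set
$$\mathcal K(m)=\Big\{\sum_k m(k)\,\nu_k:\ \nu_k\text{ is a distribution on }k\Big\},$$
over which the upper expectation of $v:\mathcal S\to\mathbb R$ is $\sum_k m(k)\max_{s\in k}v(s)$. These are the credal sets of belief functions (infinitely monotone capacities). An **MDPST** is an MDPIP whose transition credal sets all have this form.

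A credal set is *2-monotone* if it consists of all distributions dominating a capacity $L$ with $L(A\cup A')+L(A\cap A')\ge L(A)+L(A')$. Every $\mathcal K(m)$ is 2-monotone. By a theorem of Shapley (1971), the extreme points of a 2-monotone set are exactly the distributions
$$\mathbb P(s_l)=L(\{s_1,\dots,s_l\})-L(\{s_1,\dots,s_{l-1}\}),\tag{1}$$
where $s_1,s_2,\dots$ ranges over the orderings of $\mathcal S$. In particular, a single member of the set attains the upper probabilities of any nested family of events.

### 2.2 Transitions Specified by Programs

Consider a function-free transition program, possibly disjunctive and non-stratified, with ground probabilistic facts $1,\dots,n$. A *total choice* is a vector $x\in\{0,1\}^n$. We assume *consistency*: there is a stable model for every current state, action and total choice.

Fix a current state and an action. Let $\Gamma(x)\subseteq\mathcal S$ be the nonempty set of next states found in the stable models under $x$. For $p\in[0,1]^n$, let $\mathbb P_p$ be the product measure with marginals $p$, and let $m_p$ be the law of $\Gamma$ under $\mathbb P_p$. With point-valued facts, the credal semantics gives the transition $\mathcal K(m_p)$.

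A **skeleton** is a program with its numbers erased, together with a set $I$ of ground facts that may receive intervals. A **box** is a set $B=\prod_i[\alpha_i,\beta_i]\subseteq[0,1]^n$ with $\alpha_i=\beta_i$ for $i\notin I$. As in Bueno et al. (2017), each ground fact varies separately within its interval. The transition credal set is therefore
$$\mathcal K_B=\operatorname{conv}\bigcup_{p\in B}\mathcal K(m_p).$$
This is a polytope, because each $\mathbb P_p$ is a mixture of the product measures at the vertices of $B$.

For $A\subseteq\mathcal S$, define
$$q_A(p)=\mathbb P_p(\Gamma\cap A=\emptyset).$$
This is a multilinear polynomial. We abbreviate $q_{\{s\}}$ and $q_{\{s,t\}}$ to $q_s$ and $q_{st}$. At a total choice, $q_A$ is $0$ or $1$ and equals $\prod_{s\in A}q_s$.

Any function on $\mathcal S$ can be written as $v=c+\sum_l c_l\mathbf 1_{A_l}$ with $c_l\ge0$ and nested sets $A_l$. Its maximum on a nonempty set $k$ is $c$ plus the sum of those $c_l$ for which $A_l$ meets $k$. Hence its upper expectation over $\mathcal K_B$ is
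$$c+\sum_l c_l-\min_{p\in B}\sum_l c_l\,q_{A_l}(p).\tag{2}$$

## 3. Programs that Specify MDPSTs

The Bellman backup of Bueno et al. (2017) evaluates the left side of
$$\min_{p\in B}\sum_k m_p(k)\min_{s\in k}v(s)=\sum_k m(k)\min_{s\in k}v(s).$$
A single mass function $m$ makes this equation true for all $v$ exactly when $\mathcal K_B=\mathcal K(m)$. Two examples show that this may or may not happen.

**Example 1** *In the Viral Marketing program of Bueno et al., take two persons with no trust relations, and market to both. They buy independently, with probabilities in $[0.1,0.3]$. Let $s$ be the next state where both buy and $t$ the one where neither does. The upper probabilities of $\{s\}$ and $\{s,t\}$ are $0.09$ and $0.82$. The upper expectation of $\mathbf 1_{\{s\}}+\mathbf 1_{\{s,t\}}$ is only $0.83$, so the transition is not even 2-monotone.*

**Example 2** *A packet is sent along one of two lines. Fact $\mathsf r$ selects the line, and facts $\mathsf f_1,\mathsf f_2$ say which lines are faulty. The packet may be lost if its line is faulty, and an alarm may be raised if either line is.*

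```
hit :- r, f1.      hit :- not r, f2.      fault :- f1.      fault :- f2.
ok(1)    :- not lost(1), not alarm(1).
lost(1)  :- hit, not ok(1), not alarm(1).
alarm(1) :- fault, not ok(1), not lost(1).
```

*Let $p_1,p_2,p_3$ be the probabilities of $\mathsf r,\mathsf f_1,\mathsf f_2$. Then $q_A=0$ if $\mathsf{ok}\in A$, and*
$$q_{\mathsf{lost}}=1-p_1p_2-(1-p_1)p_3,\qquad q_{\mathsf{alarm}}=q_{\{\mathsf{lost},\mathsf{alarm}\}}=(1-p_2)(1-p_3).$$
*These polynomials satisfy condition (d) below, so every box gives a set-valued transition. That transition cannot be found by simply replacing intervals with negative cycles. For $p_1\in[0,1]$ and $p_2=p_3=1/2$, the upper probability of a loss is $1/2$, and it becomes $3/4$ if a negative cycle chooses $\mathsf r$.*

In Example 1, raising one probability helps $\{s\}$ and harms $\{s,t\}$. Our main result says that nothing else can go wrong. We write $\partial_i$ for the $i$th partial derivative.

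**Theorem 1** *For a consistent skeleton, a current state and an action, the following are equivalent.*

- *(a) For every box $B$ there is a mass function $m$ with $\mathcal K_B=\mathcal K(m)$.*
- *(b) For every box $B$, the set $\mathcal K_B$ is 2-monotone.*
- *(c) For every box $B$ with at most one nondegenerate interval, the set $\mathcal K_B$ is 2-monotone.*
- *(d) For all $i\in I$ and $s,t\in\mathcal S$, we have $\partial_iq_s\cdot\partial_iq_{st}\ge0$ on $[0,1]^n$.*

Thus a skeleton specifies an MDPST for every choice of numbers if and only if (d) holds at every state and action. The quantification over boxes is essential to the equivalence of (a) and (b).

**Example 3** *Let $\Gamma$ send $00,01,10,11$ to $\{a\},\{b\},\{c\},\{a,b\}$, and let $B=[0,1]\times\{1/2\}$. Then $\mathcal K_B$ consists of the distributions giving each state at most $1/2$. This set is 2-monotone. It is not of the form $\mathcal K(m)$, since $m$ would have to give mass $1/2$ to each of the three pairs.*

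## 4. From the Sign Test to a Set-valued Transition

The substance of Theorem 1 is that (d) implies (a). By Equation 2, two things are needed. First, the polynomials $q_A$ of a nested family must have a common minimizer in $B$ (Sections 4.1 and 4.2). Second, the numbers $\min_B q_A$ must be the avoidance probabilities of one random set, although non-nested sets may have conflicting minimizers (Sections 4.3 and 4.4).

All polynomials are real. We write $\operatorname{var}(h)$ for the set of variables on which $h$ depends, and $h\ge0$ means nonnegativity on the unit cube. We repeatedly use the fact that the factors of a nonzero multilinear polynomial have disjoint sets of variables.

### 4.1 Signs of derivatives

Call a polynomial *indefinite* if it takes both signs on the cube. For a nonzero multilinear $h$, let $\operatorname{sp}(h)$ be the product of its indefinite irreducible factors, signed so that $h/\operatorname{sp}(h)\ge0$. It is defined up to a positive constant, and equalities involving $\operatorname{sp}$ are understood accordingly. The next lemma is in the spirit of characterizations of better-response equivalence in games (Morris and Ui, 2004).

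**Lemma 1** *For nonzero multilinear $h,h'$, we have $hh'\ge0$ if and only if $\operatorname{sp}(h)=\operatorname{sp}(h')$.*

**Proof** Sufficiency is clear. Suppose $hh'\ge0$, and that an indefinite irreducible factor $\rho$ of $h$ does not divide $h'$. Then $hh'=\rho g$ with $\rho\nmid g$.

Join two interior points where $\rho$ has opposite signs by an axis-parallel path, perturbed so that $\rho\ne0$ at its corners. The sign changes along some segment, say in direction $j$. Write $\rho=a(y)+c(y)x_j$. For $y$ in a nonempty open subset of the cube, $\rho$ has a simple root $x_j=-a(y)/c(y)$ in $(0,1)$. By Gauss's lemma, $g(y,-a/c)$ is a nonzero rational function. So $hh'$ changes sign at one of these roots, a contradiction.

By symmetry, $h$ and $h'$ have the same indefinite factors. The condition $hh'\ge0$ then fixes the sign. ■

Call $f$ and $f'$ **compatible** if $\partial_if\cdot\partial_if'\ge0$ for all $i\in I$.

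**Lemma 2** *If (d) holds and $A\subseteq A'$, then $q_A$ and $q_{A'}$ are compatible.*

**Proof** Fix $i\in I$ and a set $A$ with $\partial_iq_A\ne0$. We show that $\operatorname{sp}(\partial_iq_A)=\operatorname{sp}(\partial_iq_s)$ for every $s\in A$ with $\partial_iq_s\neq0$. Such an $s$ exists and belongs to every superset of $A$, so the lemma follows.

There are two total choices, differing only at $i$, with $q_A=1$ at one and $q_r=0$ at the other for some $r\in A$. Hence $\partial_iq_{rt}\ne0$ for all $t\in A$. Put $C=\operatorname{sp}(\partial_iq_r)$. By (d) and Lemma 1, $\operatorname{sp}(\partial_iq_t)=C$ for every $t\in A$ with $\partial_iq_t\neq0$. Applying (d) again gives
$$\partial_iq_{st}=C\,b_{st},\qquad b_{st}\ge0,\qquad\text{for all }s,t\in A,$$
where $s=t$ is allowed and $b_{st}$ is free of $\operatorname{var}(C)$.

Write a Boolean assignment to the facts other than $i$ as $(w,y)$, with $w$ on $\operatorname{var}(C)$. Put $b(y)=0$ if $b_{ss}(y)=0$ for all $s\in A$. Otherwise choose $s\in A$ with $b_{ss}(y)>0$ and put
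$$b(y)=b_{ss}(y)\prod_{t\in A}\frac{b_{st}(y)}{b_{ss}(y)}.$$

We claim that $\partial_iq_A(w,y)=C(w)b(y)$. If $C(w)=0$ or all $b_{ss}(y)$ vanish, flipping $i$ changes no $q_t$ with $t\in A$, and both sides are zero. Otherwise flipping $i$ changes $q_s$. Let $x$ be the extension of $(w,y)$ with $q_s(x)=1$. At $(w,y)$ we have $\partial_iq_{st}=q_t(x)\,\partial_iq_s$, so $q_t(x)=b_{st}(y)/b_{ss}(y)$. We also have $\partial_iq_A=\partial_iq_s\prod_{t\in A}q_t(x)$, which proves the claim.

The multilinear extension of $b$ is nonnegative, so $\operatorname{sp}(\partial_iq_A)=C$ by Lemma 1. ■

### 4.2 Common minimizers

Fix a multilinear $f$ and put $V=\operatorname{var}(f)$. Let $C_j=\operatorname{sp}(\partial_jf)$ for $j\in V\cap I$, and $C_j=1$ for $j\in V\setminus I$. Draw an arc $i\to j$ when $j\in\operatorname{var}(C_i)$.

The strongly connected components of this graph are called **blocks**. A block is either contained in $I$ or is a singleton outside $I$; in the second case we call it *precise*. A set of variables is *closed* if no arc leaves it. Closed sets are unions of blocks. We write $\overline M$ for the least closed set containing the block $M$, and we order the blocks so that every initial union is closed.

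Let $\mathcal H$ be the space of multilinear $h$ in the variables $V$ such that $C_j\mid\partial_jh$ for all $j\in V$. It contains $f$, and $\operatorname{var}(h)$ is closed for every $h\in\mathcal H$. Finally, put $D_Mh=h-h|_{x_M=0}$.

**Lemma 3** *For each block $M$ there is $\varphi_M=\pi_M\kappa_M\in\mathcal H$ such that:*

1. *$\operatorname{var}(\varphi_M)=\overline M$ and $D_M\varphi_M=\varphi_M$;*
2. *every irreducible factor of $\pi_M$ has a variable in $M$, while $\operatorname{var}(\kappa_M)$ is closed and disjoint from $M$;*
3. *$\varphi_M\mid D_Mh$ for all $h\in\mathcal H$;*
4. *if $M\subseteq I$, then $D_Mf=b\,\varphi_M$ with $b\ge0$ free of $M$;*
5. *up to a positive constant, $\varphi_M$ is determined by $(C_j)_{j\in\overline M}$.*

**Proof** For a precise block $\{j\}$, take $\pi_M=x_j$ and $\kappa_M=1$. Otherwise factor $D_Mf=b\,\pi\kappa$ as follows. The irreducible factors with a variable in $M$ form $\pi$, the other indefinite factors form $\kappa$, and the rest form $b\ge0$. Put $\varphi=\pi\kappa$, so that $D_M\varphi=\varphi$. For $i\in M$ we have $\partial_if=b\,\kappa\,\partial_i\pi$. Hence $C_i=\operatorname{sp}(\partial_i\varphi)$ and $\kappa\mid C_i$.

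We first prove item 3. Let $h\in\mathcal H$ with $D_Mh\ne0$. As $\operatorname{var}(h)$ is closed, it contains $M$. For $j\in M$ write
$$\partial_jf=g_ju_j,\qquad \partial_jh=g_ju'_j,$$
with $u_j,u'_j$ coprime. Then $C_j\mid g_j$. The set $T_j=\operatorname{var}(u_j)\cup\operatorname{var}(u'_j)$ avoids both $j$ and $\operatorname{var}(g_j)$.

Take an arc $i\to j$ within $M$. Since $j\in\operatorname{var}(g_i)$, both mixed derivatives below are nonzero, and
$$\frac{u'_i}{u_i}=\frac{\partial_i\partial_jh}{\partial_i\partial_jf}=\frac{\partial_i(g_ju'_j)}{\partial_i(g_ju_j)}.$$
If $i\notin T_j$, the right side is $u'_j/u_j$, and so $T_i=T_j$. If $i\in T_j$, the right side is $\partial_iu'_j/\partial_iu_j$, and so $T_i\subseteq T_j\setminus\{i\}$. Every arc within $M$ lies on a cycle, so the second case never occurs.

All the ratios $u'_j/u_j$ therefore equal one ratio $u'/u$ with $u,u'$ free of $M$. It follows that $u\,D_Mh=u'D_Mf$, and hence $D_Mh=b'\pi$ with $b'$ free of $M$. For $i\in M$, the polynomial $\kappa$ divides $\partial_ih=b'\partial_i\pi$ and is coprime to $\partial_i\pi$. Thus $\kappa\mid b'$, proving item 3.

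Next, fix the variables outside $\overline M$ at values for which $f$ still depends on $M$. The resulting polynomial is in $\mathcal H$, so item 3 gives $\operatorname{var}(\varphi)\subseteq\overline M$.

Let $j\in\operatorname{var}(\varphi)\setminus M$. No arc leads from $j$ to $M$, so $C_j$ is free of $M$ and divides $D_M\partial_jf=b\,\partial_j\varphi$. As $b$ has no indefinite factor, $C_j\mid\partial_j\varphi$. Thus $\varphi\in\mathcal H$, and its variables form a closed set, which must be $\overline M$. If $j\in\operatorname{var}(\kappa)$, then $C_j$ is coprime to $\pi$ and so divides $\partial_j\kappa$. Hence $\operatorname{var}(\kappa)$ is closed.

Finally, suppose another polynomial has the same $C_j$ on $\overline M$ and gives rise to $\varphi'$. By items 1 and 3, $\varphi$ and $\varphi'$ divide each other. The identity $C_i=\operatorname{sp}(\partial_i\varphi)$ fixes the sign. ■

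Given a box $B$, define a point $\sigma$ on $V$ block by block. Let $\sigma_M$ be the lexicographically first vertex of $\prod_{j\in M}[\alpha_j,\beta_j]$ that minimizes $\varphi_M(\cdot,\sigma_{\overline M\setminus M})$.

**Lemma 4** *The point $\sigma$ minimizes $f$ on $B$. Any finite family of pairwise compatible multilinear polynomials has a common minimizer on $B$.*

**Proof** Start from any point of $B$ and replace its blocks, in order, by those of $\sigma$. Precise blocks do not change. By item 4 of Lemma 3, no other replacement increases $f$.

If $f$ and $f'$ are compatible, Lemma 1 shows that they have the same $C_j$ on $\operatorname{var}(f)\cap\operatorname{var}(f')$. This set is therefore closed in both graphs. By item 5, the two points $\sigma$ agree on it. The minimizers of a pairwise compatible family can thus be glued together. ■

### 4.3 A monotone coupling

We now realize the value $f(\sigma)$ by editing a random total choice, using only edits that do not increase $f$. Blocks cannot be edited independently, because different $\kappa_M$ may share factors. We coordinate the edits through those factors.

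Split the irreducible factors of $\kappa_M$ into the finest groups whose sets of variables are unions of blocks. The product of a group is a **gate** of $M$. Proportional gates are identified. By construction, no proper nonconstant factor of a gate has a union of blocks as its set of variables; we refer to this as *minimality*.

Throughout this subsection, assume that no gate vanishes at a vertex of $B$. Scale each gate so that $G(\sigma)=1$, absorbing constants into $\pi_M$. Then $\varphi_M$ is $\pi_M$ times the gates of $M$, and $\sigma_M$ minimizes $\pi_M(\cdot,\sigma)$ over the intervals of $M$.

Let $Y$ be a union of blocks. A gate is *in* $Y$ if all its variables are. A multilinear $h$ **fits** $Y$ if $\operatorname{var}(h)\subseteq Y$ and, for each block $M\subseteq Y$, the polynomial $D_Mh$ is divisible by $\pi_M$ and by every gate of $M$ in $Y$. By Lemma 3, $f$ fits $V$ and $\varphi_M$ fits $\overline M$.

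Suppose $h$ fits $Y$, the last block of $Y$ is $M$, and $D_Mh\neq0$. If $G_1,\dots,G_r$ are the gates of $M$ in $Y$, then for some polynomial $b$,
$$D_Mh=\pi_M\,G_1\cdots G_r\,b.\tag{3}$$
The *pieces* of this factorization are the pairs $(G_l,\operatorname{var}G_l)$, the pair $(b,\operatorname{var}b)$, and the pairs $(\pi_M(u,\cdot),\operatorname{var}(\pi_M)\setminus M)$ for $u\in\mathbb R^M$.

**Lemma 5** *For each piece $(g,Z)$, the set $Z$ is a union of blocks and $g$ fits $Z$. For each block $N\subseteq Z$, we have $\operatorname{var}(\pi_N)\subseteq Z$, and every gate of $N$ in $Y$ is either in $Z$ or among $G_1,\dots,G_r$.*

**Proof** Put $H=D_Mh$. For a block $N\ne M$ of $Y$, the polynomial $\varphi_N$ is free of $M$, and $D_NH=D_MD_Nh$. Hence $H$ fits $Y$. Since each $\pi_N$ involves all of $N$, the set $\operatorname{var}(H)$ is a union of blocks. So are the variable sets of $\pi_M$ and of the gates, and therefore so is that of $b$.

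Let $N\subseteq Z$, and let $F$ be the factor in Equation 3 whose variables contain $N$. Then $D_NF\ne0$ and $D_NH=(D_NF)(H/F)$. Every irreducible factor of $\pi_N$ has a variable in $N$, so $\pi_N\mid D_NF$.

Let $G$ be a gate of $N$ in $Y$. It divides $D_NH$, so by minimality it divides either $D_NF$ or a single other factor in Equation 3. It cannot divide $\pi_M$, being free of $M$. If it divides $G_l$, it equals $G_l$ by minimality.

It remains to deal with the possibility that $G\mid b$ and $F\ne b$. Apply the preceding argument to $\varphi_M$ and $\overline M$, where the last factor is $1$. It shows that $G$ divides $D_NF$ or is a gate of $M$ other than $F$. A gate of $M$ in $Y$ is one of the $G_l$.

In all cases, then, $G$ divides $D_NF$ or equals some $G_l\neq F$, and in the second case its variables avoid $Z$. Divisors of $D_NF$ that are free of $M$ have their variables in $Z$, and they remain divisors after substituting for $x_M$. All the assertions follow. ■

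Fix $p\in B$ and a random total choice $X\sim\mathbb P_p$. Take further independent variables, uniform on $[0,1)$: one $U_G$ for each gate and one $U_M$ for each nonempty set $M$ of facts. We call these variables and the $X_j$ *sources*. The sources *of a set* $Z$ are those with $j\in Z$, $\operatorname{var}(G)\subseteq Z$ or $M\subseteq Z$. Disjoint sets have independent sources.

**Lemma 6** *There is a random $\xi\in\{0,1\}^V$ such that:*

1. *$\mathbb E f(\xi)=f(\sigma)$;*
2. *$\varphi_M(\xi)\le\varphi_M(X_M,\xi_{\overline M\setminus M})$ for every block $M$, and $\xi_M=X_M$ if $M$ is precise;*
3. *on a closed set $Y$, the vector $\xi$ is determined by $(C_j)_{j\in Y}$, by $B$ and $p$, and by the sources.*

**Proof** We define a flag $\lambda_G\in\{0,1\}$ for each gate and a proposal $\zeta_M\in\{0,1\}^M$ for each block. For a union of blocks $Y$, they determine a vector $\xi^Y\in\{0,1\}^Y$ by
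$$\xi^Y_M=\begin{cases}\zeta_M&\text{if }\lambda_G=1\text{ for every gate }G\text{ of }M\text{ in }Y,\\ X_M&\text{otherwise.}\end{cases}$$
We process the blocks in order and maintain two properties.

- *Locality:* $\lambda_G$ is a function of the sources of $\operatorname{var}(G)$, and $\zeta_M$ is a function of the sources of $\operatorname{var}(\pi_M)$. By Lemma 5, $\xi^Z$ is then a function of the sources of $Z$ for every piece $(g,Z)$.
- *Exactness:* $\mathbb E\,h(\xi^Y)=h(\sigma)$ whenever $Y$ is a union of processed blocks and $h$ fits $Y$.

Exactness is trivial for $Y=\emptyset$. Let $M$ be the next block.

*Flags.* Let $G$ be a gate of $M$ that has no flag yet, and put $Z=\operatorname{var}(G)$. By Lemma 5 applied to $\varphi_M$, the gate $G$ fits $Z$. So $\mathbb E\,G(\xi^Z)=1$, and $\theta_G=1/\mathbb E\max\{G(\xi^Z),0\}$ lies in $(0,1]$. Let $\lambda_G=1$ exactly when $G(\xi^Z)>0$ and $U_G<\theta_G$. Since $U_G$ has not been used before,
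$$\mathbb E\big[\lambda_G\,G(\xi^{\operatorname{var}G})\big]=1.\tag{4}$$

*Proposal.* Put $Z_0=\operatorname{var}(\pi_M)\setminus M$. Let $\eta$ be the lexicographically first Boolean minimizer of $\pi_M(\cdot,\xi^{Z_0})$. Each $\pi_M(u,\cdot)$ fits $Z_0$, so
$$\mathbb E\,\pi_M(\eta,\xi^{Z_0})\le\mathbb E\,\pi_M(\sigma_M,\xi^{Z_0})=\pi_M(\sigma)\le\pi_M(p_M,\sigma)=\mathbb E\,\pi_M(X_M,\xi^{Z_0}).$$
Let $\zeta_M=\eta$ if $U_M<\theta_M$, and $\zeta_M=X_M$ otherwise. By the last display, we can take $\theta_M$ to be the least number in $[0,1]$ for which
$$\mathbb E\,\pi_M(\zeta_M,\xi^{Z_0})=\pi_M(\sigma).\tag{5}$$
For a precise block $\sigma_M=p_M$, so $\theta_M=0$. These definitions preserve locality.

*Exactness.* Let $h$ fit a set $Y$ with last block $M$, and put $Y'=Y\setminus M$. No gate of an earlier block involves $M$, so $\xi^Y$ agrees with $\xi^{Y'}$ on $Y'$. Moreover, $h(p_M,\cdot)$ fits $Y'$, and $X_M$ is independent of $\xi^{Y'}$. Hence
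$$\mathbb E\,h(X_M,\xi^{Y'})=h(p_M,\sigma).$$
This settles the case $D_Mh=0$.

Otherwise use Equation 3. If some $\lambda_{G_l}=0$, then $\xi^Y_M=X_M$. If all $\lambda_{G_l}=1$, then by Lemma 5 the vector $\xi^Y$ agrees with $\xi^Z$ on the set $Z$ of every piece. In both cases,
$$h(\xi^Y)-h(X_M,\xi^{Y'})=b(\xi^{\operatorname{var}b})\cdot\prod_l\Big[\lambda_{G_l}G_l(\xi^{\operatorname{var}G_l})\Big]\cdot\Big[\pi_M(\zeta_M,\xi^{Z_0})-\pi_M(X_M,\xi^{Z_0})\Big].$$
The factors on the right use the sources of disjoint sets, so they are independent. By exactness for $b$ and by Equations 4 and 5, the expectation of the product is
$$b(\sigma)\big[\pi_M(\sigma)-\pi_M(p_M,\sigma)\big]=h(\sigma)-h(p_M,\sigma).$$
This proves exactness for $Y$.

*Conclusion.* Put $\xi=\xi^V$. Item 1 holds because $f$ fits $V$. On a closed set $Y$ we have $\xi=\xi^Y$, and the construction of $\xi^Y$ uses only the data listed in item 3.

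For item 2, there is nothing to prove unless all flags of $M$ equal $1$ and $\zeta_M=\eta$. In that case $\xi$ agrees with $\xi^Z$ on every piece of $\varphi_M$. All gates of $M$ are then positive at $\xi$, so $\eta$ minimizes $\varphi_M(\cdot,\xi_{\overline M\setminus M})$. ■

### 4.4 The reachable set

We can now let each state edit the same total choice in its own way, and assemble the results into one random set.

**Proof of Theorem 1** The implications (a)⇒(b)⇒(c) are immediate.

Suppose (d) fails for $i,s,t$ at a point $p$. Take the box with interval $[0,1]$ at $i$ and value $p_j$ at each $j\neq i$. On this box, $q_s$ and $q_{st}$ are affine with slopes of opposite signs. By Equation 2, the upper expectation of $\mathbf 1_{\{s\}}+\mathbf 1_{\{s,t\}}$ is smaller than the sum of the two upper probabilities. So (c) fails.

Now assume (d) and fix a box $B$. We seek a random set $R$ with
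$$\mathbb P(R\cap A=\emptyset)=\min_Bq_A\qquad\text{for all }A\subseteq\mathcal S.\tag{6}$$
The polynomials $q_A$ have finitely many gates, and the boxes at whose vertices no gate vanishes are dense among all boxes. The right side of Equation 6 is continuous in the endpoints, and the laws of random subsets of $\mathcal S$ form a compact set. So it suffices to construct $R$ when no gate vanishes at a vertex.

Apply Lemma 6 to every $q_A$, with the same $p$ and the same sources. Call the resulting vector $\xi[A]$, and extend it by $X$ outside $\operatorname{var}(q_A)$. Define
$$R=\{s:\ q_s(\xi[s])=0\}.$$
We claim that $R\cap A=\emptyset$ if and only if $q_A(\xi[A])=1$.

Let $s\in A$ and $Y=\operatorname{var}(q_s)\cap\operatorname{var}(q_A)$. By Lemmas 1 and 2, the two polynomials have the same $C_j$ on $Y$, and $Y$ is closed in both graphs. Hence $\xi[s]$ and $\xi[A]$ agree on $Y$.

Suppose $q_A(\xi[A])=1$. Some total choice $x$ agrees with $\xi[A]$ on $\operatorname{var}(q_A)$ and with $\xi[s]$ on $\operatorname{var}(q_s)$. Then $q_A(x)=1$, so $q_s(\xi[s])=q_s(x)=1$. As $s\in A$ was arbitrary, $R\cap A=\emptyset$.

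Conversely, on $\operatorname{var}(q_s)$ the vector $\xi[A]$ equals $\xi[s]$ inside $Y$ and $X$ outside $Y$. Replace the blocks of $q_s$ outside $Y$, in order, by their values in $\xi[s]$. By item 2 of Lemma 6 and item 4 of Lemma 3, no replacement increases $q_s$. Thus $q_s(\xi[A])\ge q_s(\xi[s])$. If $R\cap A=\emptyset$, the right side is $1$ for every $s\in A$, and so $q_A(\xi[A])=1$.

This proves the claim. Taking expectations and using Lemmas 4 and 6 gives Equation 6. Since $q_{\mathcal S}=0$, the set $R$ is almost surely nonempty, so its law $m$ is a mass function.

Finally, let $v=c+\sum_lc_l\mathbf 1_{A_l}$ with $c_l\ge0$ and nested $A_l$. By Lemmas 2 and 4, the $q_{A_l}$ have a common minimizer on $B$. Equation 2 therefore becomes
$$c+\sum_lc_l\big(1-\min_Bq_{A_l}\big)=c+\sum_lc_l\,\mathbb P(R\cap A_l\ne\emptyset)=\sum_km(k)\max_{s\in k}v(s).$$
So $\mathcal K_B$ and $\mathcal K(m)$ have the same upper expectations, and they are equal. ■

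## 5. Stratified Programs and the Complexity of the Test

We first specialize the characterization to programs whose only imprecision comes from intervals. We then bound the cost of checking it.

### 5.1 Programs with a single stable model

Suppose every $\Gamma(x)$ is a singleton, as happens for stratified non-disjunctive programs. Let $\mu(p)\in\mathbb R^{\mathcal S}$ be the distribution of the next state. Say that fact $i$ *touches* $s$ if $\partial_i\mu_s\ne0$. Equivalently, flipping $i$ in some total choice changes the next state from $s$ to another state.

Since $\sum_s\partial_i\mu_s=0$, no fact touches exactly one state. If $i$ touches only $s$ and $t$, then $\partial_i\mu$ is parallel to $e_s-e_t$, where $e_s$ denotes a unit vector. If $j$ touches only a different pair, then $\partial_i\partial_j\mu$ is parallel to two independent vectors and so vanishes. Hence, when every fact touches at most two states,
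$$\mu=c+\sum_{\{s,t\}}h_{st}\cdot(e_s-e_t),\tag{7}$$
where $c$ is a constant vector and the polynomials $h_{st}$ have disjoint sets of variables.

**Theorem 2** *If $\Gamma$ is single-valued, the conditions of Theorem 1 hold if and only if every fact in $I$ touches at most two states. If moreover $I$ contains all facts, they hold if and only if at most two next states are possible.*

**Proof** Here $q_A=1-\sum_{s\in A}\mu_s$. If $i$ touches at most two states and $\partial_iq_s\ne0$, then $\partial_iq_{st}$ is either $0$ or $\partial_iq_s$. So the inequality in (d) holds for $i$.

If some $i\in I$ touches three states, their derivatives are all nonzero at some point of the cube. Two of them, say $\partial_i\mu_r$ and $\partial_i\mu_s$, have the same sign there. Then $q_s=1-\mu_s$ and $q_{\mathcal S\setminus\{r\}}=\mu_r$ are not compatible, and (d) fails by Lemma 2.

For the second statement, two possible next states clearly suffice. Conversely, assume that every fact touches at most two states, and suppose $i$ and $j$ touch different pairs. By Equation 7, there is a total choice $x$ at which $\partial_i\mu$ and $\partial_j\mu$ are both nonzero, and they remain nonzero after flipping $i$. The two distinct next states before and after this flip are then touched by both facts, a contradiction. So every flip that changes the next state stays within one fixed pair. As the cube is connected, at most two states occur. ■

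Particular numbers can give more. For instance, facts with the interval $[0,1]$ can choose freely among any number of states. For these programs, however, any choice among three or more states requires exceptional endpoints.

**Theorem 3** *Let $\Gamma$ be single-valued, and fix any probabilities for the facts outside $I$. For Lebesgue-almost all endpoints $(\alpha_i,\beta_i)_{i\in I}$, if $\mathcal K_B$ is 2-monotone, then $\mathcal K_B=\mathcal K(m)$ for a mass function supported on sets of size at most two.*

**Proof** Substitute the fixed probabilities into $\mu$, and define touching for the resulting polynomials. Consider two vertices of $B$ that differ at a fact $i$ touching $s$. The difference of their values of $\mu_s$ is a nonzero polynomial in the endpoints, because exactly one of the two values depends on $\alpha_i$. Discard the zero sets of these finitely many polynomials.

The set $\mathcal K_B$ is the convex hull of the images under $\mu$ of the vertices of $B$. Suppose it is 2-monotone. For each ordering of $\mathcal S$, choose a vertex that is mapped to the extreme point in Equation 1. An adjacent transposition changes that extreme point in at most two coordinates. The two chosen vertices must therefore agree at every fact that touches three or more states.

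Adjacent transpositions connect all orderings, so all chosen vertices agree at these facts. Fixing these facts at their common values leaves $\mathcal K_B$ unchanged, and Equation 7 then applies. The $h_{st}$ range independently over intervals, so
$$\mathcal K_B=c'+\sum_{\{s,t\}}m(\{s,t\})\operatorname{conv}\{e_s,e_t\}$$
for some vector $c'$ and numbers $m(\{s,t\})\ge0$. The coordinate $c'_s$ is the lower probability of $s$, so it is nonnegative. Put $m(\{s\})=c'_s$. Summing coordinates shows that $m$ has total mass one. ■

### 5.2 Deciding the condition

One-step inference with intervals and bounded arity is $\mathsf{NP}^{\mathsf{PP}}$-complete (Bueno et al., 2017). Although condition (d) is stated with probabilities, it can be decided without counting.

**Theorem 4** *Deciding whether a consistent skeleton specifies an MDPST for every box is in the polynomial hierarchy when predicate arity is bounded. It is $\mathsf{coNP}$-complete for ground, stratified, non-disjunctive skeletons.*

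**Proof** The polynomials $F=\partial_iq_s$ and $F'=\partial_iq_{st}$ take values in $\{-1,0,1\}$ at Boolean points. We claim that $FF'\ge0$ if and only if some set $W$ of facts has the following property. As $y$ ranges over the Boolean assignments outside $W$, all the nonzero functions among $F(\cdot,y)$ and $F'(\cdot,y)$ on $\{0,1\}^W$ are equal.

If such a $W$ exists, then $F=Cb$ and $F'=Cb'$ with $b,b'\ge0$, so $FF'\ge0$. Conversely, let $FF'\ge0$. If either polynomial is zero, take all facts as $W$. Otherwise take $W=\operatorname{var}(\operatorname{sp}F)$. By Lemma 1, the nonzero restrictions are positive multiples of one function. Having values in $\{-1,0,1\}$, they are equal.

With bounded arity, states, actions and total choices have polynomial length. Evaluating $q_s$ or $q_{st}$ at a total choice reduces to brave reasoning, which is in $\Sigma_3^{\mathsf P}$ for disjunctive programs of bounded arity (Eiter et al., 2007). So condition (d), at all states and actions, is expressed by a fixed number of polynomially bounded quantifiers over a predicate in the polynomial hierarchy.

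For ground, stratified, non-disjunctive skeletons, Theorem 2 gives a short certificate of failure. It consists of a state, an action, a fact $i\in I$, and two flips of $i$ that exhibit at least three touched states.

For hardness, take a CNF formula and make its variables probabilistic facts. Add acyclic rules that derive $\mathsf{sat}$ exactly when the formula holds. Add two new facts $\mathsf f_1,\mathsf f_2\in I$ and two state fluents, defined by

```
u(1) :- f1, sat.        v(1) :- f2, sat.
```

If the formula is unsatisfiable, there is only one next state. Otherwise $\mathsf f_1$ touches four states. ■

## 6. Conclusion

We asked when the intervals of a consistent MDP-ProbLog program can be absorbed into set-valued transitions. The results are:

- a necessary and sufficient condition for this to hold under every choice of numbers, involving one fact and two states at a time;
- the equivalence of 2-monotonicity and infinite monotonicity when each is required for every choice of numbers;
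- for stratified non-disjunctive programs, a combinatorial form of the condition, and a bound of two on the size of reachable sets for almost all intervals; and
- a polynomial-hierarchy bound for the test under bounded arity, with $\mathsf{coNP}$-completeness in the ground, stratified, non-disjunctive case.

Two questions remain open. We have not determined the exact complexity of the test for non-stratified programs. We also do not know when the mass function of Theorem 1 can itself be written as a short point-valued program.
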